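# The price of unknown margins in local estimation of the conditional stable tail dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the conditional stable tail dependence function at a fixed covariate value when the conditional margins are unknown. For Hölder margins, we find the exact range of tuning parameters in which the estimator based on the true margins can be reproduced uniformly over the model. The plug-in estimator of Escobar-Bach, Goegebeur and Guillou, suitably tuned, covers this whole range. We then introduce an estimator that works beyond it. Suppose that $N$ extremes are available and that the marginal tail quantiles are approximated by an arbitrary regression model of Vapnik-Červonenkis complexity $D$. Apart from the approximation error, the margins then cost only $D/N$ up to logarithms, even if the dependence function is not differentiable. Under second order and bandwidth conditions we obtain the limit law, which is a centered Gaussian process when the partial derivatives are continuous. Over Hölder classes with a polynomial second order bound, the estimator is minimax optimal up to a constant if the margins are smooth enough, and up to logarithms otherwise.

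**Keywords:** conditional stable tail dependence function, minimax rate, unknown margins, VC-class, weak convergence.

**Running headline:** The price of unknown margins

## 1 Introduction

How strongly the extremes of several variables depend on each other is a basic question of multivariate extreme value statistics, and the stable tail dependence function gives a complete answer to it. Its empirical estimator goes back to Huang (1992), and Drees & Huang (1998) found the optimal rate of convergence. Einmahl *et al.* (2012) proved weak convergence when the function has continuous partial derivatives. Bücher *et al.* (2014) identified the limit without this assumption, and Bücher *et al.* (2026) obtained finite sample linearizations in high dimension.

Let now $Y=(Y^{(1)},\dots,Y^{(d)})$, $d\ge2$, be observed with a covariate $X\in\mathbb R^p$. Write $F_j(\cdot|x)$ for the conditional distribution function of $Y^{(j)}$, assumed continuous, and $\bar F_j:=1-F_j$. The conditional stable tail dependence function is
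$$L(y|x):=\lim_{t\to\infty}t\,\mathbb P(A_{t,y}|X=x),\qquad A_{t,y}:=\{\bar F_j(Y^{(j)}|X)\le y_j/t\text{ for some }j\},\quad y\in\mathbb R_+^d.$$
As a function of $y$ it is non-decreasing, convex, homogeneous of order one and 1-Lipschitz for the $\ell_1$-norm (de Haan & Ferreira, 2006, Chapter 6). It need not be differentiable.

In this setting, Gardes & Girard (2015) proved the asymptotic normality of a nonparametric estimator of the conditional tail copula. The closest work to ours is Escobar-Bach *et al.* (2018), of which bias-corrected and robust versions were developed by Escobar-Bach *et al.* (2020) and Goegebeur *et al.* (2023). Their estimator uses a tail fraction $k/n$, a bandwidth $h$, and kernel estimators of the margins with a second bandwidth $c$. Their main result, Theorem 2.3, states that it has the same Gaussian limit, at rate $\sqrt{kh^p}$, as if the margins were known. For margins that are $s$-Hölder in $x$, it requires
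$$n\sqrt{\frac{h^p}{k}}\max\left(\sqrt{\frac{|\log c|^q}{nc^p}},\,c^{s'}\right)\to0\quad\text{for some }q>1,\ 0<s'<s.\tag{1}$$
The margins must thus be estimated much more accurately than $L$ itself. We improve this theorem in three ways.

First, the same conclusion holds for the same estimator if merely $h/c\to0$ and $n\sqrt{h^p/k}\,c^s\to0$. When no such $c$ exists, no statistic reproduces the estimator with known margins uniformly over the Hölder class.

Second, and mainly, the rate $\sqrt{kh^p}$ survives well past this barrier. We construct an estimator from any class of marginal quantile curves of complexity $D$. If the approximation error of the class is negligible, a limit theorem holds as soon as $D(\log n)^4=o(\sqrt{kh^p})$. For Hölder margins, (1) is replaced by
$$n\sqrt{\frac{h^p}{k}}\max\left(\frac{(\log n)^4}{nc^p},\,c^{s}\right)\to0,\qquad h/c\in\mathbb N,\tag{2}$$
so the inner square root disappears. The limit differs from the one for known margins. It is explicit for every $L$, and Gaussian under the usual condition on the partial derivatives.

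Third, under a polynomial second order bound, we show that the resulting rate is minimax, up to logarithms when the margins are rough. This covers quantile curves of any order of smoothness. We know of no earlier published minimax result for this problem.

Nuisance functions often have only a second order effect; see Portier & Segers (2018) for conditional copulas and Chernozhukov *et al.* (2018) for a general theory. Those arguments rely on derivatives, whereas ours relies on convexity. Averaging along rays, which we also use, appears in Beirlant *et al.* (2016) and Escobar-Bach *et al.* (2020).

Section 2 presents the estimators and their asymptotic properties, and Section 3 treats optimality. The proofs are in the Appendix.

## 2 Estimator and asymptotic properties

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$. We fix $T\ge1$ and a position $x_0$. We write $\|\cdot\|$ for the maximum norm, $e_j$ for the unit vectors and $\mathbf 1=(1,\dots,1)$. Conditions are needed only near $x_0$, so after rescaling the covariate we impose them on $I:=x_0+[-1/2,1/2]^p$. Throughout, $X$ has a density $f$ with $b\le f\le1/b$ on $I$, for some $b\in(0,1]$. The next conditions are those of Escobar-Bach *et al.* (2018), with constants $H>0$ and $\eta,s\in(0,1]$, and with $x,z$ ranging over $I$.

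**Second order condition.** *There are positive functions $\alpha_x(t)\to0$ and non-null functions $M_x(y)$, jointly continuous in $(x,y)$, such that $\{t\mathbb P(A_{t,y}|X=x)-L(y|x)\}/\alpha_x(t)\to M_x(y)$ as $t\to\infty$, uniformly on compact subsets of $I\times\mathbb R_+^d$.*

**Assumption $(\mathcal D)$.** *$|f(x)-f(z)|\le H\|x-z\|^\eta$.*

**Assumption $(\mathcal L)$.** *$|L(y|x)-L(y|z)|\le H\|x-z\|^\eta$ for $y\in[0,1]^d$.*

**Assumption $(\mathcal A)$.** *$|\alpha_x(t)-\alpha_z(t)|\le H\|x-z\|^\eta$ for all $t$.*

**Assumption $(\mathcal F_m)$.** *$|F_j(w|x)-F_j(w|z)|\le H\|x-z\|^s$ for all $w\in\mathbb R$ and all $j$.*

**Assumption $(\mathcal K)$.** *$K$ is a bounded density supported in $[-1,1]^p$, and the functions $K((x-\cdot)/c)$, $x\in\mathbb R^p$, $c>0$, form a measurable class of VC type.*

The VC type property, recalled in the Appendix, follows from their kernel condition $(\mathcal K_2)$; see Giné & Guillou (2002).

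### 2.1 Marginal conditional distributions known

With $K_h:=h^{-p}K(\cdot/h)$, put
$$\widehat T_k(y|x_0):=\frac1k\sum_{i=1}^nK_h(x_0-X_i)\mathbb 1\{\bar F_j(Y_i^{(j)}|X_i)\le ky_j/n\text{ for some }j\}$$
and $\widehat f_n(x_0):=n^{-1}\sum_iK_h(x_0-X_i)$. We say that **$(\mathcal C)$** holds if the second order condition, $(\mathcal D)$, $(\mathcal L)$ and $(\mathcal A)$ hold, and
$$k/n\to0,\quad h\to0,\quad kh^p\to\infty,\quad\sqrt{kh^p}\,h^\eta\to0,\quad\sqrt{kh^p}\,\alpha_{x_0}(n/k)\to\lambda\in\mathbb R_+.$$
Under $(\mathcal C)$, for any bounded density $K$ supported in $[-1,1]^p$, Theorem 2.1 of Escobar-Bach *et al.* (2018) gives
$$\sqrt{kh^p}\left(\frac{\widehat T_k(y|x_0)}{\widehat f_n(x_0)}-L(y|x_0)-\alpha_{x_0}(n/k)M_{x_0}(y)\right)\rightsquigarrow B_y\tag{3}$$
for the supremum norm on $[0,T]^d$. Here $B$ is a continuous centered Gaussian process with covariance
$$\|K\|_2^2\,\{L(y|x_0)+L(y'|x_0)-L(y\vee y'|x_0)\}/f(x_0).$$

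### 2.2 Marginal conditional distributions estimated by plug-in

Let $\check T_k$ be defined as $\widehat T_k$, with $F_j$ replaced by
$$\widehat F_{n,j}(w|x):=\frac{\sum_iK_c(x-X_i)\mathbb 1\{Y_i^{(j)}\le w\}}{\sum_iK_c(x-X_i)}.$$
Let $\mathcal M$ be the set of laws satisfying $(\mathcal F_m)$, for given $b$, $H$ and $s$.

**Theorem 2.1** *Assume $(\mathcal K)$, $k/n\to0$, $h\to0$ and $kh^p\to\infty$.*

*(i) If $h/c\to0$ and $n\sqrt{h^p/k}\,c^s\to0$, then*
$$\sup_{y\in[0,T]^d}\sqrt{kh^p}\,|\check T_k(y|x_0)-\widehat T_k(y|x_0)|\to0$$
*in probability, uniformly over $\mathcal M$. In particular, under $(\mathcal C)$ and $(\mathcal F_m)$, (3) holds with $\check T_k$ in place of $\widehat T_k$. Such a sequence $c$ exists if and only if*
$$n\sqrt{h^p/k}\,h^s\to0.\tag{4}$$

*(ii) If (4) fails, there are no statistics $T_n$ such that $\sqrt{kh^p}\,\{T_n-\widehat T_k(\mathbf 1|x_0)\}\to0$ in probability uniformly over $\mathcal M$.*

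For comparison, the first half of (1) reads $(n/k)(h/c)^p|\log c|^q\to0$. Part (i) removes both the factor $n/k$ and the logarithm. By part (ii), further progress requires an estimator that does not imitate $\widehat T_k$.

### 2.3 Marginal conditional distributions in a general regression model

Let $W$ be a set of covariate values, let $N:=k\,\mathbb P(X\in W)>0$, and let $m$ be the number of $X_i$ in $W$. For local estimation we take
$$W=x_0+[-h/2,h/2]^p,\tag{5}$$
so that $N\asymp kh^p$. However, the estimator below and Theorem 2.2 apply to any measurable covariate space and any $W$, including the whole space.

Let $P_W$ be the law of $X$ given $X\in W$, and $\widehat P_W$ its empirical version. For $S\subset W\times\mathbb R^d$, put
$$\mu(S):=\frac nk\,\mathbb P\{(X,Y)\in S\,|\,X\in W\},\qquad\widehat\mu(S):=\frac n{km}\,\#\{i:(X_i,Y_i)\in S\},$$
with $0/0=0$. Subsets of $W$ and the events $A_{t,y}$ are identified with the corresponding subsets of $W\times\mathbb R^d$.

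The marginal model is a countable class $\mathcal Q$ of measurable curves $q:W\to(-\infty,\infty]$. It contains $q\equiv\infty$ and may depend on $n$. Define
$$S_j(q):=\{(x,w)\in W\times\mathbb R^d:w_j>q(x)\},\qquad\mathcal B:=\big\{\{x:q(x)<q'(x)\}:q,q'\in\mathcal Q\big\}.$$
A *path* is a map $t\mapsto q_t\in\mathcal Q$ that takes finitely many values, is pointwise non-increasing in $t$, and starts at $q_0\equiv\infty$.

**Assumption $(\mathcal Q)$.** *The classes $\{S_j(q):q\in\mathcal Q\}$ and $\mathcal B$ have VC dimension at most $D$, where $D\ge1$. For each $j$ there is a path $(q^*_{j,v})_{0\le v\le2T}$ such that*
$$\int_W\Big|\frac nk\bar F_j(q^*_{j,v}(x)|x)-v\Big|\,P_W(dx)\le a\quad\text{for all }v\in[0,2T].$$

Thus $D$ measures the size of the model and $a$ its approximation error. If the curves other than $q\equiv\infty$ lie in a linear space of dimension $D_0$, we may take $D=D_0+2$. Indeed, the positivity sets of an $r$-dimensional space of functions have VC dimension at most $r$. This covers linear quantile regression with a growing number of regressors, splines and additive models.

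Besides $(\mathcal F_m)$, we treat smoothness of any order $s>0$. The Hölder seminorm of order $s$ is the largest $(s-\lceil s\rceil+1)$-Hölder constant of the partial derivatives of order $\lceil s\rceil-1$.

**Assumption $(\mathcal F_q)$.** *Let $s>0$ and $\theta\in[0,1]$. The functions $\log\bar F_j(\cdot|x)$, $x\in I$, are $H$-Lipschitz. For each $j$ and $v\in(0,1/2]$ there is a curve $Q$ on $I$ with $\bar F_j(Q(x)|x)\equiv v$ whose Hölder seminorm of order $s$ is at most $Hv^{-\theta}$.*

For heavy tails, this is meant to be applied to $\log Y^{(j)}$. When working under $(\mathcal F_m)$ we set $\theta:=1$.

**Lemma 2.1** *Let $k\le n/(4T)$ and $h\le1$, and split the cube (5) into cubes of side $c$, where $h/c\in\mathbb N$. Let $\mathcal Q$ consist of $q\equiv\infty$ and the piecewise polynomials of degree less than $s$ with rational coefficients. Under $(\mathcal F_m)$ or $(\mathcal F_q)$, Assumption $(\mathcal Q)$ holds with $D\le C(h/c)^p$ and $a\le C(n/k)^\theta c^s$, where $C$ depends only on $p,s,H,T$.*

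We now define the estimator. Choose a tolerance $\kappa\in(0,1]$ and put $\omega(x):=\sqrt{\kappa x}+\kappa$. Consider $d$ paths $(q_{j,t})_{0\le t\le1}$ and write $S_{j,t}:=S_j(q_{j,t})$. They are *admissible for $y$* if, for all $j$, all $B\in\mathcal B$ and all $0\le t'<t\le1$,
$$\big|\widehat\mu(B\cap S_{j,t}\setminus S_{j,t'})-y_j(t-t')\widehat P_W(B)\big|\le\omega\big(y_j(t-t')\widehat P_W(B)\big),\tag{6}$$
$$2\int_0^1\widehat\mu(S_{j,t})\,dt\ge y_j.\tag{7}$$
With the infimum taken over all admissible paths, and $\inf\emptyset=\infty$, set
$$\widetilde L_k(y):=\min\Big\{y_1+\dots+y_d,\ \inf\,2\int_0^1\widehat\mu\Big(\bigcup_{j=1}^dS_{j,t}\Big)dt\Big\}.\tag{8}$$

To see the idea, let $u_t(x)$ have coordinates $(n/k)\bar F_j(q_{j,t}(x)|x)$. The population version of the criterion is close to $2\iint L(u_t(x))\,P_W(dx)\,dt$. By convexity and homogeneity this is at least $L(2\iint u_t\,dP_W\,dt)$, with equality for the true quantile curves. Given (7), wrong margins can therefore only increase it. The constraints (6), imposed at all scales, prevent the infimum from overfitting. The estimator is a combinatorial minimum, and we make no claim about computing it efficiently.

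Define
$$Z(y):=2\int_0^1(\widehat\mu-\mu)(A_{n/k,ty})\,dt,\qquad\mathbf Z(y):=\big(Z(y_1e_1),\dots,Z(y_de_d)\big).$$
These processes do not involve $\mathcal Q$. Expectations of suprema are outer expectations where necessary.

**Theorem 2.2** *There are constants $c_0,C>0$, depending only on $d$ and $T$, with the following property. Assume $(\mathcal Q)$, $1\le k\le n/(4T)$ and*
$$a+\frac{D(\log n)^4}{N}\le c_0\kappa.$$
*Let $L$ be any stable tail dependence function, and put*
$$\Delta:=\sup_{x\in W,\ y\in[0,2T]^d}\Big|\frac nk\mathbb P(A_{n/k,y}|X=x)-L(y)\Big|.$$
*Then*
$$\mathbb E\sup_{y\in[0,T]^d}\big|\widetilde L_k(y)-L\big((y-\mathbf Z(y))_+\big)-Z(y)\big|\le C(\kappa+\Delta),\tag{9}$$
$$\mathbb E\sup_{y\in[0,T]^d}|\widetilde L_k(y)-L(y)|\le C(N^{-1/2}+\kappa+\Delta).\tag{10}$$

The usual error in fitting $D$ parameters to $N$ extremes is of order $\sqrt{D/N}$. Up to logarithms, only its square enters (9) and (10), although $L$ may have kinks. This yields our main limit theorem. Let $B$ be the process in (3) for the uniform kernel on $[-1/2,1/2]^p$, and put
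$$\bar B_y:=2\int_0^1B_{ty}\,dt,\qquad\bar M(y):=2\int_0^1M_{x_0}(ty)\,dt.$$
Let $L'(y;v)$ be the one-sided derivative of $L(\cdot|x_0)$ at $y$ in direction $v$, which exists by convexity.

**Theorem 2.3** *Take $W$ as in (5). Assume $(\mathcal C)$, $(\mathcal Q)$ and*
$$\sqrt{kh^p}\,a\to0,\qquad\frac{D(\log n)^4}{\sqrt{kh^p}}\to0.\tag{11}$$
*Choose $\kappa$ such that $a+D(\log n)^4/(kh^p)=o(\kappa)$ and $\sqrt{kh^p}\,\kappa\to0$, and consider*
$$\Big\{\sqrt{kh^p}\big(\widetilde L_k(y)-L(y|x_0)-\alpha_{x_0}(n/k)\bar M(y)\big),\ y\in[0,T]^d\Big\}.$$

*(i) The supremum norm of this process is bounded in probability. Its finite-dimensional distributions converge to those of $\bar B_y+L'\big(y;-(\bar B_{y_1e_1},\dots,\bar B_{y_de_d})\big)$.*

*(ii) If each $\partial_jL(\cdot|x_0)$ exists and is continuous on $\{y\in\mathbb R^d_+:y_j>0\}$, the process converges weakly, for the supremum norm, to the tight centered Gaussian process*
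$$\bar B_y-\sum_{j:\,y_j>0}\partial_jL(y|x_0)\,\bar B_{y_je_j}.$$

*Under $(\mathcal F_m)$ or $(\mathcal F_q)$, the class in Lemma 2.1 satisfies $(\mathcal Q)$ and (11) whenever $\sqrt{kh^p}\max\{(\log n)^4/(kc^p),(n/k)^\theta c^s\}\to0$. Under $(\mathcal F_m)$, this is condition (2).*

The limits have the same form as those of Bücher *et al.* (2014) and Einmahl *et al.* (2012) for data without covariates. To first order, the dependence of the margins on the covariate has no effect.

## 3 Optimal rates of convergence

Fix $\rho>0$ and one of the two assumptions $(\mathcal F_m)$, $(\mathcal F_q)$. Let $\mathcal P$ be the set of laws that satisfy this assumption, $(\mathcal L)$, the bounds on $f$, and
$$|t\,\mathbb P(A_{t,y}|X=x)-L(y|x)|\le Ht^{-\rho},\qquad t\ge1,\ y\in[0,1]^d,\ x\in I.\tag{12}$$
With the infimum taken over all estimators, define
$$\mathcal R_n:=\inf_{\widehat L}\sup_{\mathcal P}\mathbb E\sup_{y\in[0,T]^d}|\widehat L(y)-L(y|x_0)|,$$
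and put
$$\beta_1:=2+\frac1\rho+\frac p\eta,\qquad\beta_2:=1+\frac1\rho+\frac ps\Big(1+\frac\theta\rho\Big).$$

**Theorem 3.1** *There is a constant $C$ such that, for $n$ large enough,*
$$\frac1C\max\Big\{n^{-1/\beta_1},\frac{n^{-1/\beta_2}}{(\log n)^4}\Big\}\le\mathcal R_n\le C\max\Big\{n^{-1/\beta_1},\Big(\frac{(\log n)^4}{n}\Big)^{1/\beta_2}\Big\}.$$
*The upper bound is attained by (8), with tuning that depends on the parameters of $\mathcal P$. The lower bound of order $n^{-1/\beta_1}$ holds even if the margins are known.*

Thus $\mathcal R_n\asymp n^{-1/\beta_1}$, and the unknown margins cost nothing in rate, when
$$s>\Big(1+\frac\theta\rho\Big)\frac{p\eta}{p+\eta}.$$
Below this threshold every estimator loses a power of $n$. At and below it, our bounds leave a logarithmic gap.

For a comparison under $(\mathcal F_m)$, let $\alpha_{x_0}(t)\asymp t^{-\rho}$ and $\varepsilon:=(kh^p)^{-1/2}$. Then $(\mathcal C)$ gives $k/n=O(\varepsilon^{1/\rho})$. Condition (1) forces $n^{-s/(2s+p)}=o(\varepsilon k/n)$, while (4) says $h^s=o(\varepsilon k/n)$. This limits the rate to $n^{-1/\max(\beta_1,\beta)}$, with $\beta$ as follows.

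| Result | $\beta$ | Rate for $p=s=\eta=1$, $\rho=2$ |
|---|---|---|
| Escobar-Bach *et al.* (2018) | $\beta_2+1+1/\rho$ | $n^{-2/9}$ |
| Theorem 2.1 | $\beta_2+1$ | $n^{-1/4}$ |
| Theorem 3.1 | $\beta_2$ | $n^{-2/7}$ (minimax) |

## A Proofs

The constant $C$ may change from line to line. Except in the lower bounds of Section A.5, $\tau:=k/n$. We use two standard inequalities for the empirical measure $P_m$ of $m$ independent observations with law $P$.

A class $\mathcal G$ with envelope $G$ is of *VC type* if, for every finitely supported probability measure $Q$ and every $\epsilon\in(0,1)$, it is covered by $(A/\epsilon)^V$ balls of radius $\epsilon\|G\|_{Q,2}$ in $L_2(Q)$. Sums and products of such classes are again of VC type. By Theorem 2.14.1 of van der Vaart & Wellner (1996),
$$\mathbb E\sup_{g\in\mathcal G}|(P_m-P)g|\le C(A,V)\sqrt{PG^2/m}.\tag{A.1}$$

Suppose that a class of sets picks out at most $\Sigma$ subsets from any $2m$ points. By Theorem 5.1 of Boucheron *et al.* (2005), with probability at least $1-2\epsilon$, all its members satisfy
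$$|P_m(S)-P(S)|\le2\sqrt{\max\{P(S),P_m(S)\}\log(4\Sigma/\epsilon)/m}.\tag{A.2}$$

### A.1 Proof of Theorem 2.1

*(i)* All bounds below are uniform over $\mathcal M$. Fix $j$. The variables $U_i:=\bar F_j(Y_i^{(j)}|X_i)$ are uniform and independent of the $X_i$. For $\|x-x_0\|\le h\le c$, put
$$G_x(u):=\frac{\sum_lK((x-X_l)/c)\mathbb 1\{U_l\le u\}}{\sum_lK((x-X_l)/c)}.$$
By (A.1), the denominator is at least $bnc^p-O_{\mathbb P}(\sqrt{nc^p})$, uniformly in $x$. The functions $K((x-X)/c)(\mathbb 1\{U\le u\}-u)$, $0\le u\le2T\tau$, form a class of VC type with envelope
$$\|K\|_\infty\mathbb 1\{\|X-x_0\|\le2c\}\,(\mathbb 1\{U\le2T\tau\}+2T\tau).$$
The second moment of this envelope is $O(c^p\tau)$. Hence (A.1) gives
$$\sup_{x,\ 0\le u\le2T\tau}|G_x(u)-u|/\tau=O_{\mathbb P}((kc^p)^{-1/2})=o_{\mathbb P}((kh^p)^{-1/2}).$$

If $\|X_l-X_i\|\le c$ and $\|X_i-x_0\|\le h$, then $|\bar F_j(Y_l^{(j)}|X_i)-U_l|\le Hc^s$. Therefore
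$$G_{X_i}(U_i-2Hc^s)\le1-\widehat F_{n,j}(Y_i^{(j)}|X_i)\le G_{X_i}(U_i+Hc^s).$$
By assumption $c^s/\tau=o((kh^p)^{-1/2})$, and $G_x$ is monotone. So there is a deterministic $\delta_n=o((kh^p)^{-1/2})$, which we may take at least $1/(kh^p)$, with the following property. With probability tending to one, for all $y_j\le T$ and all such $i$, the $j$th conditions in the definitions of $\check T_k$ and $\widehat T_k$ agree unless $|U_i/\tau-y_j|\le\delta_n$.

Each interval $[y_j-\delta_n,y_j+\delta_n]$ lies in one of $O(1/\delta_n)$ fixed intervals of length $3\delta_n$. The number of $i$ with $\|X_i-x_0\|\le h$ and $U_i/\tau$ in a given one of them is binomial, with mean $O(kh^p\delta_n)$. By Bernstein's inequality and a union bound, the largest count is
$$O_{\mathbb P}\big(kh^p\delta_n+\log(kh^p)\big)=o_{\mathbb P}(\sqrt{kh^p}).$$
Each observation has weight at most $\|K\|_\infty/(kh^p)$, which proves the convergence. Since $\widehat f_n(x_0)$ is bounded away from zero in probability, (3) carries over to $\check T_k$. Finally, the conditions on $c$ imply (4), and under (4) they hold if $c/h\to\infty$ slowly enough.

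*(ii)* Pass to a subsequence on which $n\sqrt{h^p/k}\,h^s$ is bounded away from zero. Let $X$ be uniform on $I$ and $Y^{(1)}=\dots=Y^{(d)}=-V$. Under $P_0$, let $V$ be uniform on $(0,1)$ and independent of $X$. Under $P_1$, let
$$\mathbb P(V\le v|X=x)=v+\varepsilon\,g((x-x_0)/h)\,(\tau-|v-\tau|)_+,\qquad0\le v\le1,$$
where $g(x):=\min\{1,(2-\|x\|)_+\}$ and $\varepsilon:=\varepsilon_0/\sqrt{kh^p}$.

The Hölder constant in $x$ is at most $\varepsilon\tau h^{-s}$. The Kullback-Leibler divergence between the two samples is at most $Cn\varepsilon^2\tau h^p=C\varepsilon_0^2$. For a small constant $\varepsilon_0>0$, both laws are therefore in $\mathcal M$, and the samples are at total variation distance at most $1/2$.

Let $\widehat T^{(0)}$ and $\widehat T^{(1)}$ be the statistic $\widehat T_k(\mathbf 1|x_0)$ computed with the margins of $P_0$ and $P_1$. Then
$$\widehat T^{(0)}-\widehat T^{(1)}=\frac1k\sum_iK_h(x_0-X_i)\mathbb 1\{\tau/(1+\varepsilon)<V_i\le\tau\}.$$
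Under $P_1$, this has mean $\varepsilon$ and variance $O(\varepsilon/(kh^p))=o(\varepsilon^2)$. If $T_n$ existed, the event $\{|T_n-\widehat T^{(0)}|\le\varepsilon/2\}$ would have probability tending to one under $P_0$ and to zero under $P_1$. This contradicts the bound on the total variation distance. ∎

### A.2 Proof of Lemma 2.1

The piecewise polynomials span a space of dimension at most $C(h/c)^p$, which bounds $D$. Put $\delta:=c^s\tau^{-\theta}$. We first show that, for some $a'=C\delta$, every $v\in(0,2T]$ has a curve $q\in\mathcal Q$ with
$$\sup_{x\in W}|\bar F_j(q(x)|x)/\tau-v|\le a'.$$

Under $(\mathcal F_m)$, choose on each small cube, with center $x'$, a rational $w$ such that $|\bar F_j(w|x')-\tau v|\le c^s$. The error on that cube is then at most $(1+H)c^s/\tau$.

Under $(\mathcal F_q)$, take $q\equiv\infty$ if $\delta\ge\min(v,1)$. Otherwise $\delta v^{-\theta}\le1$. Taylor's formula on each small cube approximates the quantile curve of level $\tau v$ within $C\delta v^{-\theta}$. Since $\log\bar F_j$ is Lipschitz, the error is at most $v\{\exp(C\delta v^{-\theta})-1\}\le C\delta$.

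Now take these curves for the multiples of $3a'$ in $(0,2T]$, and $q\equiv\infty$ for $v=0$. At every $x$, their exceedance probabilities increase strictly, so the curves decrease. Rounding $v$ down to a multiple of $3a'$ defines a path with $a=4a'$. ∎

### A.3 Proof of Theorem 2.2

Constants in this section depend only on $d$ and $T$. Put $\kappa_0:=a+D(\log n)^4/N\le c_0\kappa$, where $c_0\le1$ will be small. Note that $\kappa\ge1/n$.

By Chernoff's bound, $\tau m\ge N/2$ except with probability $e^{-N/8}\le n^{-2}$. We condition on a set $\{i:X_i\in W\}$ for which this holds. The $m$ observations in $W$ are then independent and identically distributed. The suprema in (9) and (10), and the Rademacher supremum in Step 2, never exceed $Cn$. Events of probability $O(n^{-2})$ therefore contribute $O(\kappa)$ to their expectations.

**Step 1: population constraints.** For $x,x'\ge0$, write $x\approx x'$ if $|x-x'|\le C(\sqrt{\kappa_0x'}+\kappa_0)$. Up to a change of $C$, this relation is symmetric, transitive, and preserved under multiplication by numbers in $[0,2T]$.

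Let $E_{j,v}$ be the symmetric difference of $S_j(q^*_{j,v})$ and $\{(x,w):\bar F_j(w_j|x)\le\tau v\}$. By $(\mathcal Q)$, $\mu(E_{j,v})\le a$. Apply (A.2) to the sets $B\in\mathcal B$, the sets $B\cap S_j(q)\setminus S_j(q')$ and the sets $E_{j,v}$. The last are built from two nested families, so Sauer's lemma gives $\log\Sigma\le CD\log n$. On an event $\mathcal E$ of probability at least $1-n^{-2}$, we thus have
$$\widehat P_W(B)\approx P_W(B),\qquad\widehat\mu(S)\approx\mu(S)\tag{A.3}$$
for all $B\in\mathcal B$ and all sets $S$ of the other two kinds. Taking $B=\{q<q'\}$ shows that these include $S_j(q)\setminus S_j(q')$, and hence $S_j(q)$.

For a path in coordinate $j$, put $u_{j,t}(x):=\bar F_j(q_{j,t}(x)|x)/\tau$. On $\mathcal E$, (6) and (A.3) imply
$$\Big|\int_B(u_{j,t}-u_{j,t'})\,dP_W-y_j(t-t')P_W(B)\Big|\le C_1\,\omega\big(y_j(t-t')P_W(B)\big)\tag{A.4}$$
for all $B\in\mathcal B$ and $t'<t$. By $(\mathcal Q)$, the *reference path* $t\mapsto q^*_{j,ty_j}$ also satisfies (A.4), if $C_1\ge2$.

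Rounding $y$ up to the grid $\kappa\mathbb Z^d$ preserves (A.4), with $C_1+1$ in place of $C_1$. For a grid point $y\in[0,T+1]^d$, let $\mathcal H(y)$ be the set of $d$-tuples $\mathbf q$ of paths satisfying (A.4) with this larger constant. This set is not random.

**Step 2: the empirical process is almost constant on $\mathcal H(y)$.** For a tuple $\mathbf q$, define
$$\phi_j:=\int_0^1\mathbb 1_{S_{j,t}}\,dt,\qquad\Phi_{\mathbf q}:=\max_j\phi_j=\int_0^1\mathbb 1_{\cup_jS_{j,t}}\,dt.$$
The last equality holds because the sets increase with $t$. Let $R$ be the supremum of $|(\widehat\mu-\mu)(\Phi_{\mathbf q}-\Phi_{\mathbf q'})|$ over all grid points $y$ and all $\mathbf q,\mathbf q'\in\mathcal H(y)$. We prove that
$$\mathbb ER\le C\kappa.\tag{A.5}$$
The functions involved form a separable set for the supremum norm. By symmetrization, it suffices to bound the corresponding Rademacher average for a fixed sample in $\mathcal E$.

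Call $\mathbf q,\mathbf q'\in\mathcal H(y)$ *$l$-equivalent* if $S_{j,t}$ and $S'_{j,t}$ contain the same observations, for every $j$ and every $t\in2^{-l}\mathbb Z\cap[0,1)$. These partitions are nested, and for $l=0$ there is one class for each $y$. By Sauer's lemma, the total number of classes over all grid points is at most $\exp(C2^lD\log n)$. We claim that $l$-equivalent tuples satisfy
$$\widehat\mu|\Phi_{\mathbf q}-\Phi_{\mathbf q'}|\le C2^{-l},\qquad\widehat\mu(\Phi_{\mathbf q}-\Phi_{\mathbf q'})^2\le C2^{-l}\kappa\log n.\tag{A.6}$$

It is enough to prove this for $\phi_j-\phi_j'$. We drop the index $j$ from paths and sets, and write $\ell:=2^{-l}$. At each observation $|\phi-\phi'|\le\ell$, and both functions vanish outside $S_1\cup S_1'$. This set has $\widehat\mu$-measure at most $C$, by (A.3) and (A.4). The first bound follows.

For the second we use the identity
$$(\phi'-\phi)_+^2=2\iint_{0<t<t'<1}\mathbb 1_{S'_t\setminus S_{t'}}\,dt\,dt'.$$
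It holds because, up to endpoints, the integrand equals one exactly when $1-\phi'<t<t'<1-\phi$.

If $[t,t']$ contains a multiple $t_1$ of $\ell$, then $S'_t\setminus S_{t'}\subset S'_{t_1}\setminus S_{t_1}$, which contains no observation. Otherwise $t_0<t<t'<t_0+\ell$ for a multiple $t_0$ of $\ell$. Take $B:=\{q'_t<q_{t'}\}\in\mathcal B$. Then
$$\mu(S'_t\setminus S_{t'})=\int_B(u'_t-u'_{t_0})\,dP_W-\int_B(u_{t'}-u_{t_0})\,dP_W+\int_B(u'_{t_0}-u_{t_0})\,dP_W.$$
The last term is at most $\mu(S'_{t_0}\setminus S_{t_0})$. This is at most $C\kappa$ by (A.3), because the set contains no observation. With $z:=y_jP_W(B)$, (A.4) now gives
$$\mu(S'_t\setminus S_{t'})\le-(t'-t)z+C\sqrt{\kappa\ell z}+C\kappa\le\frac{C\kappa\ell}{t'-t},$$
where we maximized over $z$ and used $t'-t\le\ell$. By (A.3), it follows that $\widehat\mu(S'_t\setminus S_{t'})\le C\min\{1,\kappa\ell/(t'-t)\}$. Integrating over $0<t'-t<\ell$ gives
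$$\widehat\mu(\phi'-\phi)_+^2\le C\kappa\ell\{1+\log(1/\kappa)\}.$$
The same holds with the two paths exchanged, which proves (A.6).

Choose a representative in every class, and let $l^*\le C\log n$ be the least $l$ with $2^{-l}\le\kappa$. Link each representative at level $l\le l^*$ to the representative of its class at level $l-1$. By (A.6) and the maximal inequality for finitely many Rademacher sums, the links at level $l$ contribute at most
$$C\sqrt{\frac{2^{-l}\kappa\log n\cdot2^lD\log n}{\tau m}}\le C\log n\,\sqrt{\kappa D/N}.$$
The sum over $l\le l^*$ is at most $C\sqrt{\kappa\kappa_0}\le C\kappa$. By the first bound in (A.6), replacing a tuple by its representative at level $l^*$ costs at most $C\kappa$. The representatives at level 0 cancel in $\Phi_{\mathbf q}-\Phi_{\mathbf q'}$. This proves (A.5).

**Step 3: a lower bound for every admissible tuple.** We work on $\mathcal E$, and all error terms are uniform in $y\in[0,T]^d$. Let $\mathbf q$ be admissible for $y$, and let $\mathbf q^*$ be the tuple of reference paths. We have
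$$\Big|\Phi_{\mathbf q^*}-\int_0^1\mathbb 1_{A_{n/k,ty}}\,dt\Big|\le\sum_j\int_0^1\mathbb 1_{E_{j,ty_j}}\,dt.$$
The right-hand side has integral $O(\kappa)$ under both $\mu$ and $\widehat\mu$. Since $\mathbf q$ and $\mathbf q^*$ lie in a common set $\mathcal H(\cdot)$, we get
$$2\widehat\mu\Phi_{\mathbf q}=2\mu\Phi_{\mathbf q}+Z(y)+O(R+\kappa).\tag{A.7}$$
Replacing all paths but the $j$th by $q\equiv\infty$ gives a tuple admissible for $y_je_j$. With $\bar u_j:=2\iint u_{j,t}\,dP_W\,dt$, it follows that
$$2\widehat\mu\phi_j=\bar u_j+Z(y_je_j)+O(R+\kappa).\tag{A.8}$$

Next we show that
$$\int(u_{j,1}-2T)_+\,dP_W\le C\kappa,\qquad\sup_t\int|u_{j,t}-ty_j|\,dP_W\le C\sqrt\kappa.\tag{A.9}$$
For the first bound, use (A.4) with $t'=0$, $t=1$ and $B=\{q_{j,1}<q^*_{j,2T}\}$. Together with $(\mathcal Q)$, it bounds the integral by
$$2a+(y_j-2T)P_W(B)+C_1\omega(TP_W(B))\le C\kappa.$$
For the second, use (A.4) with $t'=0$ on the two sets $\{q_{j,t}<q^*_{j,ty_j}\}$ and $\{q^*_{j,ty_j}<q_{j,t}\}$. This gives the bound $2a+2C_1\omega(T)$.

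Put $V(u|x):=\mathbb P(A_{n/k,u}|X=x)/\tau$. By continuity of the margins, $\mu\Phi_{\mathbf q}=\iint V(u_t(x)|x)\,P_W(dx)\,dt$. Both $V(\cdot|x)$ and $L$ are 1-Lipschitz. Let $u_t^\circ$ be $u_t$ with its coordinates truncated at $2T$. Then (A.7) and (A.9) give
$$2\widehat\mu\Phi_{\mathbf q}=2\iint L(u_t)\,dP_W\,dt+Z(y)+r(\mathbf q)+O(R+\kappa),\tag{A.10}$$
where
$$r(\mathbf q):=2\iint\{V(u_t^\circ(x)|x)-L(u_t^\circ(x))\}\,P_W(dx)\,dt,\qquad|r(\mathbf q)|\le2\Delta.$$
By Jensen's inequality and homogeneity, the first term on the right of (A.10) is at least $L(\bar u)$. By (7) and (A.8), $\bar u_j\ge(y_j-Z(y_je_j))_+-C(R+\kappa)$. As $L$ is non-decreasing and Lipschitz, we conclude that
$$2\widehat\mu\Phi_{\mathbf q}\ge L\big((y-\mathbf Z(y))_+\big)+Z(y)+r(\mathbf q)-C(R+\kappa).\tag{A.11}$$

**Step 4: an admissible tuple that attains the bound.** The function
$$\Psi_j(v):=2\int_0^1\widehat\mu\big(S_j(q^*_{j,tv})\big)\,dt$$
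is continuous on $(0,2T]$. By $(\mathcal Q)$ and (A.3), $\Psi_j(v)\approx v$, so $\Psi_j(2T)\ge T$ if $c_0$ is small. If $\Psi_j(\kappa_0)\ge y_j$, put $v_j:=\kappa_0$. Otherwise choose $v_j\in[\kappa_0,2T]$ with $\Psi_j(v_j)=y_j$. In both cases,
$$y_j\le\Psi_j(v_j)\le y_j+C\kappa_0,\qquad v_j\approx y_j.\tag{A.12}$$

Take $q_{j,t}:=q^*_{j,tv_j}$. Then (7) holds. Moreover, for $S=B\cap S_{j,t}\setminus S_{j,t'}$,
$$\widehat\mu(S)\approx\mu(S)\approx v_j(t-t')P_W(B)\approx y_j(t-t')\widehat P_W(B).$$
The constants here do not depend on $c_0$, and $\sqrt{\kappa_0x}+\kappa_0\le\sqrt{c_0}\,\omega(x)$. So (6) holds if $c_0$ is small, and the tuple is admissible.

For this tuple, $\int|u_{j,t}-tv_j|\,dP_W\le a$. Hence $2\iint L(u_t)\,dP_W\,dt=L(v)+O(\kappa)$ and $\bar u=v+O(\kappa)$. By (A.8) and (A.12), $v=y-\mathbf Z(y)+O(R+\kappa)$. As $v\ge0$, we may replace $y-\mathbf Z(y)$ by its positive part. Thus (A.10) shows that (A.11) is an equality up to $O(R+\kappa)$.

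The criterion at this tuple is at most $\sum_j\Psi_j(v_j)\le\sum_jy_j+C\kappa$. The cap in (8) therefore changes the infimum by at most $C\kappa$. Together with (A.5), this proves (9).

Finally, the sets $A_{n/k,y}$, $y\in[0,T]^d$, form a VC-class, and their union has probability at most $dT\tau$. By (A.1), $\mathbb E\sup_y|Z(y)|\le C(\tau m)^{-1/2}\le CN^{-1/2}$. Since $L$ is Lipschitz, (10) follows. ∎

### A.4 Proof of Theorem 2.3

The assumptions of Theorem 2.2 hold for large $n$, with $L:=L(\cdot|x_0)$. Put $\varepsilon:=(kh^p)^{-1/2}$ and $\alpha:=\alpha_{x_0}(n/k)=O(\varepsilon)$. By $(\mathcal C)$, uniformly in $x\in W$ and $u\in[0,2T]^d$,
$$V(u|x)-L(u)=O(h^\eta)+\alpha_x(n/k)\{M_x(u)+o(1)\}=\alpha M_{x_0}(u)+o(\varepsilon).\tag{A.13}$$
The function $M_{x_0}$ is bounded and uniformly continuous on $[0,2T]^d$. With (A.9), this gives $r(\mathbf q)=\alpha\bar M(y)+o(\varepsilon)$ on $\mathcal E$, uniformly over $y$ and admissible tuples. Steps 3 and 4 then yield, uniformly in $y$,
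$$\widetilde L_k(y)-\alpha\bar M(y)=L\big((y-\mathbf Z(y))_+\big)+Z(y)+o_{\mathbb P}(\varepsilon).\tag{A.14}$$

For the uniform kernel, $\widehat\mu(A_{n/k,y})=\widehat T_k(y|x_0)/\widehat f_n(x_0)$. By (3), (A.13) and the continuous mapping theorem, $Z/\varepsilon\rightsquigarrow\bar B$ for the supremum norm. Boundedness in probability follows because $L$ is Lipschitz.

Fix $y$. Let $z_n\to z$, with $z_{n,j}=0$ whenever $y_j=0$. Since $L$ is convex and Lipschitz,
$$\{L((y-\varepsilon z_n)_+)-L(y)\}/\varepsilon\to L'(y;-z).$$
As $Z(0)=0$ almost surely, the extended continuous mapping theorem proves (i).

For (ii), pass from $y$ to $(y-\mathbf Z(y))_+$ one coordinate at a time, and fix $\delta>0$. The function $\partial_jL$ is uniformly continuous on $\{u\in[0,2T]^d:u_j\ge\delta/2\}$. By the mean value theorem, the $j$th increment of $L$ is $-\partial_jL(y)Z(y_je_j)+o_{\mathbb P}(\varepsilon)$, uniformly over $y_j\ge\delta$.

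For $y_j<\delta$, both the increment and this linear term are bounded by $\sup_{v\le\delta}|Z(ve_j)|$. After division by $\varepsilon$, this bound converges in law to $\sup_{v\le\delta}|\bar B_{ve_j}|$, which tends to zero as $\delta\to0$. The linearization is therefore uniform on $[0,T]^d$, and (ii) follows from (A.14). The last assertion of the theorem follows from Lemma 2.1. ∎

### A.5 Proof of Theorem 3.1

**Upper bound.** Let $\varepsilon$ be the maximum in the upper bound. Take
$$k=\lceil n\varepsilon^{1/\rho}\rceil,\qquad h=\varepsilon^{1/\eta},\qquad c=h/\lceil h/c_*\rceil,\quad\text{where }c_*:=\varepsilon^{(1+\theta/\rho)/s}.$$
Then $kh^p\ge\varepsilon^{-2}$, $kc_*^p\ge(\log n)^4/\varepsilon$ and $\min(h,c_*)/2\le c\le c_*$. By Lemma 2.1, $a+D(\log n)^4/N\le C\varepsilon$. Using $A_{t,y}=A_{t/(2T),y/(2T)}$, homogeneity, $(\mathcal L)$ and (12), we also get $\Delta\le C(\tau^\rho+h^\eta)\le C\varepsilon$. Now apply (10), with $\kappa$ a large multiple of $\varepsilon$.

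**Reduction for the lower bounds.** We may take $d=2$, since further coordinates can be set equal to $Y^{(1)}$. The covariate is uniform on $I$. In both constructions below, $\log\bar F_j(\cdot|x)$ is 12-Lipschitz. Multiplying the responses by $12/H$ makes it $H$-Lipschitz and changes the seminorms of the quantile curves by a constant factor. We leave this rescaling implicit.

We use Le Cam's bound. Suppose that $L(\mathbf 1|x_0)$ is constant under each of two priors on $\mathcal P$, and that the two values differ by $\gamma$. Then $\mathcal R_n\ge\gamma(1-\mathrm{TV})/2$, where $\mathrm{TV}$ is the total variation distance between the two mixture laws of the sample.

**First lower bound.** Let $U_1$ be uniform on $(0,1)$ and independent of $X$. With probability $g(X,U_1\bmod\frac12)$, set $U_2:=U_1+\frac12\bmod1$, and otherwise set $U_2:=U_1$. Given $X$, the variable $U_2$ is uniform. So $Y^{(j)}:=-\log U_j$ has fixed, known margins. For $u\in[0,1/2]^2$,
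$$\mathbb P(U_1\le u_1\text{ or }U_2\le u_2|X=x)=\max(u_1,u_2)+\int_0^{\min(u_1,u_2)}g(x,v)\,dv.$$

Compare a small constant $g\equiv g_0>0$ with
$$g(x,v)=g_0+\varepsilon(1-\|x-x_0\|/h)_+\mathbb 1\{v\le\tau\},\qquad\varepsilon=H\tau^\rho=Hh^\eta\to0.$$
In both cases $L(y|x)=\max(y_1,y_2)+g(x,0)\min(y_1,y_2)$, so $(\mathcal L)$ holds and $\gamma=\varepsilon$. The left-hand side of (12) is at most $2g_0$ for $t\ge1$, at most $\varepsilon$ for $t\ge2$, and zero for $t\ge1/\tau$. Hence (12) holds if $2g_0\le H2^{-\rho}$. The Kullback-Leibler divergence between the samples is at most $Cn\tau h^p\varepsilon^2\le Cn\varepsilon^{\beta_1}$. Taking for $\varepsilon$ a small multiple of $n^{-1/\beta_1}$ gives the bound.

**Second lower bound.** We hide the phase of a fast oscillation behind random shifts. This device is familiar from multi-reference alignment (Bandeira *et al.*, 2019); here the shifts are produced by the margins.

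*Construction.* Let $\sigma:=1/\log n$ and $\Omega:=(\log n)^{5/2}$, and let $\varphi$ be the $N(0,\sigma^2)$ density. For a large constant $C_2$, define $\delta,\tau,c$ by
$$4\delta=H(\tau/2)^\rho,\qquad c^s=C_2\,\delta\tau^\theta,\qquad36\,n(4c)^p\tau\delta=e^{-2}.\tag{A.15}$$
Then $\delta\asymp n^{-1/\beta_2}$. We call a quantity *negligible* if it is $O(\exp\{-c'(\log n)^2\})$ for some $c'>0$. It remains so after multiplication by $\exp\{O(\log n\log\log n)\}$.

Let $U$ be uniform on $(0,1)$ and independent of $X$. Under hypothesis $\pm$, given $(X,U)$, let $\Xi$ have a density on $[-1,1]$ proportional to
$$\varphi(t)(1\pm\cos\Omega t)\ \text{ if }U\le\tau,\qquad\varphi(t)\ \text{ if }U>\tau.$$
The normalizing constants differ negligibly from one. Let $G$ be the distribution function of $V:=Ue^{\delta\Xi}$. For large $n$, $G$ is 4-Lipschitz, and $\min(1,ve^{-\delta})\le G(v)\le ve^\delta$.

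Fix a smooth function $\chi\ge0$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$. Put
$$\zeta_z(x,w):=\sum_\nu z_\nu\,\chi(w-\nu_0)\prod_{r=1}^p\chi(x_r/c-\nu_r),$$
where $\nu$ ranges over the points of $\mathbb Z^{p+1}$ with $\nu_0\le\delta^{-1}\log(2\tau)$. Choose a constant $z_*\in(0,1]$ such that $|\partial_w\zeta_z|\le1/2$ whenever $\|z\|\le z_*$. For such $z$, define $\Theta$ and the responses by
$$\Theta+\zeta_z(X,\Theta)=\delta^{-1}\log V,\qquad Y^{(1)}:=-\log U,\quad Y^{(2)}:=-\delta\Theta.$$
Under both priors, the $z_\nu$ are independent, with density proportional to $\varphi$ on $[-z_*,z_*]$.

*These laws belong to $\mathcal P$.* We have
$$\bar F_2(-\delta w|x)=G\big(\exp\{\delta(w+\zeta_z(x,w))\}\big).$$
The bounds on $G$ show that $\log\bar F_2(\cdot|x)$ is 12-Lipschitz. The right-hand side depends on $x$ only where the argument of $G$ is at most $3\tau$. Between $x$ and $x'$ it therefore changes by at most $C\tau\delta\min(1,\|x-x'\|/c)$. In the case $\theta=1$, $s\le1$, this gives $(\mathcal F_m)$ for $C_2$ large.

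The quantile curve of level $v$ is constant if $v>3\tau$. Otherwise it is $\delta$ times a function of $x/c$. By the implicit function theorem, this function has bounded oscillation and uniformly bounded derivatives of each positive order. The seminorm of the curve is thus at most $C\delta c^{-s}=C\tau^{-\theta}/C_2$, which gives $(\mathcal F_q)$ for $C_2$ large.

The transformed responses $\bar F_j(Y^{(j)}|X)$ are $U$ and $G(V)$. Their law depends on neither $x$ nor $z$, so $(\mathcal L)$ holds. Let $\mathbb E_\pm$ refer to the law of $\Xi$ given $U\le\tau$, and put $\lambda_\pm:=\mathbb E_\pm e^{-\delta\Xi}$. For $v\le\tau e^{-\delta}$ we have $G(v)=\lambda_\pm v$. Hence, for $t\ge2/\tau$ and $y\in[0,1]^2$,
$$t\,\mathbb P(A_{t,y}|X=x)=\mathbb E_\pm\max(y_1,y_2e^{-\delta\Xi}/\lambda_\pm)=:L_\pm(y).$$
For all $t\ge1$, the left-hand side lies between $\|y\|$ and $e^{2\delta}\|y\|$, because $G(V)\ge Ue^{-2\delta}$. It is therefore within $4\delta$ of $L_\pm(y)$, and (12) follows from (A.15).

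*Separation.* Since $\Xi$ is symmetric, $\lambda_\pm=1+O(\delta^2)$, and so $L_\pm(\mathbf 1)=1+\frac\delta2\mathbb E_\pm|\Xi|+O(\delta^2)$. Put $\psi(t):=t\varphi(t)$. We have $\psi(0)=\psi''(0)=0$, $\psi'(0)=\varphi(0)$ and $\int|\psi'''|\le C\sigma^{-2}$. Three integrations by parts give
$$\int_0^\infty\psi(t)\cos\Omega t\,dt=-\varphi(0)\Omega^{-2}+O(\Omega^{-3}\sigma^{-2}).$$
Up to a negligible term, $\mathbb E_+|\Xi|-\mathbb E_-|\Xi|$ is four times this integral. As $\Omega\sigma\to\infty$, we obtain
$$\gamma\asymp\delta/(\sigma\Omega^2)\asymp n^{-1/\beta_2}(\log n)^{-4}.$$
It remains to prove that $\mathrm{TV}\to0$.

*Reduction to small clusters.* The pairs $(X_i,U_i)$ have the same law under both hypotheses, and we condition on them. Put $u_i:=\delta^{-1}\log U_i$, so that $|\Theta_i-u_i|\le2$. Then $\Theta_i$ depends only on $\Xi_i$ and on the coefficients $z_\nu$ with $|\nu_0-u_i|<3$ and $\|(\nu_1,\dots,\nu_p)-X_i/c\|<1$. There are at most $6\cdot2^p$ such coefficients, and none if $U_i>3\tau$.

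Among the observations with $U_i\le3\tau$, join $i$ and $i'$ if $\|X_i-X_{i'}\|\le2c$ and $|u_i-u_{i'}|\le6$. Treat every other observation as isolated. Distinct connected components involve disjoint sets of coefficients, so they are conditionally independent under each mixture.

By (A.15), a new observation is joined to a given one with probability at most $e^{-2}/n$. Let $l:=\lceil2\log n\rceil$. By Cayley's formula, a component with at least $l$ points exists with probability at most
$$\binom nl\,l^{\,l-2}(e^{-2}/n)^{l-1}\le e^2ne^{-l}\to0.$$
A component without a point with $U_i\le\tau$ has the same conditional law under both hypotheses. There are at most $n$ components. So it suffices to show that the two laws are at uniformly negligible distance for a component that has fewer than $l$ points and contains a point with $U_i\le\tau$.

*One cluster.* Since $\delta\log n\to0$, all indices $\nu$ near such a component satisfy $\nu_0\le\delta^{-1}\log(2\tau)$. Let $z$ now denote the vector of these $O(\log n)$ coefficients. Fix non-random $w_i$ with $|w_i-u_i|\le2$. With $i$ ranging over the component, put
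$$d_i(z):=w_i-u_i+\zeta_z(X_i,w_i),\qquad J(z):=\prod_i\{1+\partial_w\zeta_z(X_i,w_i)\},$$
$$\Gamma(z):=\prod_\nu\varphi(z_\nu)\prod_i\varphi(d_i(z)),\qquad\Pi_\pm(z):=\prod_{i:\,U_i\le\tau}\{1\pm\cos\Omega d_i(z)\}.$$
Up to a factor that differs negligibly from one, the mixture density of $(\Theta_i)$ at $(w_i)$ is the integral of $\Gamma J\Pi_\pm$ over $\{\|z\|\le z_*,\ \max_i|d_i(z)|\le1\}$.

We have $0\le\Pi_\pm\le2^l$, $\prod_i\varphi(d_i)\le\sigma^{-l}$ and $|J(z)|\le\exp(Cl\|z\|)$. Since $l\sigma$ is bounded, $\int J^2\prod_\nu\varphi(z_\nu)\,dz\le C\log n$. In particular,
$$\int\Gamma|J|\,dz\le\exp\{O(\log n\log\log n)\}.$$
The set $\{\|z\|>z_*\}$ has negligible Gaussian measure, and $\varphi(d_i)$ is negligible when $|d_i|>1$. By the Cauchy-Schwarz inequality, the two densities therefore differ negligibly from the unrestricted integrals $I_\pm:=\int\Gamma J\Pi_\pm\,dz$.

Write $z=z'+t\mathbf 1$, with $z'$ orthogonal to $\mathbf 1$. The functions defining $\zeta_z$ sum to one near each $(X_i,w_i)$, so
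$$d_i(z)=d_i(z')+t,\qquad J(z)=J(z').$$
As a function of $t$, $\Gamma$ is thus a multiple of a normal density with variance at least $\sigma^2/(C\log n)$. The functions $\Pi_\pm$ are trigonometric polynomials in $t$, with frequencies in $\Omega\mathbb Z$ and with coefficients of total modulus at most $2^l$. They are translates of each other by $\pi/\Omega$, so their constant terms coincide. Integrating first in $t$, we obtain
$$|I_+-I_-|\le2^{l+1}\exp\Big\{-\frac{\Omega^2\sigma^2}{C\log n}\Big\}\int\Gamma|J|\,dz.$$
This is negligible, because $\Omega^2\sigma^2=(\log n)^3$. The vector $(w_i)$ ranges over a set of volume at most $4^l$, so the total variation distance for the component is negligible as well. Hence $\mathrm{TV}\to0$, which completes the proof. ∎
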